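# At Small Learning Rates, FedSAM Can Overfit Heterogeneous Strongly Convex Problems Exactly When the Condition Number Exceeds 3+2√2

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2025) observe that FedSAM generalizes poorly on highly heterogeneous data and propose FedSWA instead. Their generalization bounds for the two methods are both $O(1/(mn))$, for $m$ clients with $n$ samples each. We show that the true separation can be of order $mn$, and that the FedSAM bound does not hold. Consider $\beta$-smooth, strongly convex losses in unrestricted dimension, a fixed perturbation radius $\rho$, and small learning rates. If the condition number exceeds $3+2\sqrt2$, then for every $m\ge2$ and $n$ there is an instance on which FedSAM, with full participation and enough rounds, has generalization error $\Omega(\beta\rho^2)$. For large $mn$ this is optimal up to factors depending on the condition number. If the condition number is at most $3+2\sqrt2$, the error vanishes as the sample grows and the learning rate shrinks, whatever the heterogeneity. For full local batches, sufficiently many local steps and $n\to\infty$, we also determine the order of the heterogeneity at which the failure begins.

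## 1. Introduction

In federated learning (FL), clients train a shared model on private data and a server averages the results (McMahan et al., 2017). A popular way to seek better test accuracy is to run Sharpness-Aware Minimization (SAM; Foret et al., 2021) on each client. The resulting method is FedSAM (Qu et al., 2022; Caldarola et al., 2022).

Liu et al. (2025) report that FedSAM falls behind plain averaging when client distributions differ strongly. They introduce FedSWA and compare the two methods through stability. However, their two bounds have the same dependence on sample size and heterogeneity. Their proof for FedSAM also uses the gradient at the current iterate, which omits SAM's ascent step.

We ask how large the separation is once that step is included. Strong convexity makes overfitting hard to produce: the empirical minimizer is unique and stable, and centralized full-batch SAM converges to it as the step size is reduced (Si and Yun, 2023). Nevertheless, two clients running SAM can jointly move away from it, in a direction that memorizes their training sets.

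**Table 1.** Generalization error for strongly convex losses. Here $\kappa$ is the condition number, $\kappa_\star=3+2\sqrt2$, $\eta$ is the learning rate, $K$ the number of local steps, $\sigma_g$ the heterogeneity and $L$ a gradient bound. Constants may depend on $\kappa$. Section 5 gives the full hypotheses.

| Algorithm | Regime | Error | Theorem |
|---|---|---|---|
| FedAvg, FedSWA (server step 1) | all $\kappa$ | $O(L^2/(\beta mn))$ | 5.3 |
| FedSAM | $\kappa>\kappa_\star$, $\sigma_g\gtrsim\eta K\beta^2\rho$, small $\eta K$ | $\Omega(\beta\rho^2)$ in the worst case | 5.1 |
| FedSAM | $\kappa\le\kappa_\star$ | $O\big(\frac{L^2}{\beta}((mn)^{-1/6}+\beta\eta K)\big)$ | 5.2 |
| FedSAM | all $\kappa$ | $O(\beta\rho^2+L^2/(\beta mn))$ | 5.3 |
| FedSAM | $\sigma_g\lesssim\eta K\beta^2\rho$, full batch, large $K$, $n\to\infty$ | $O((\beta\eta K)^2\beta\rho^2)$ | 5.4 |

**Contributions:**

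- **A lower bound independent of the sample size.** FedSAM can have generalization error and excess risk $\Omega(\beta\rho^2)$ on strongly convex losses. This already happens at the learning rate $1/(\beta KT)$, for $T$ rounds, analyzed by Liu et al.
- **An exact condition-number threshold.** The construction works for every $\kappa>\kappa_\star$. A sample compression argument rules out such a construction for $\kappa\le\kappa_\star$.
- **A heterogeneity threshold.** For $\kappa>\kappa_\star$, full batches, large $K$, small $\eta K$ and $n\to\infty$, the failure begins at $\sigma_g\asymp\eta K\beta^2\rho$.

## 2. Related work

- **SAM in FL.** Lim et al. (2025) study FedSAM through a modified loss. Liu et al. (2026) and Xiao et al. (2026) address the mismatch between local and global flatness. Our subject is the gap between training and test loss.
- **Generalization analysis of FL.** Stability bounds (Bousquet and Elisseeff, 2002; Hardt et al., 2016) were extended to heterogeneous FL by Sun et al. (2024). Theorem 5.3 is a routine use of these methods, included to show that our lower bound has the right size.
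- **Limits of SAM.** The closest result is by Schliserman, Vansover-Hager and Koren (2025). They show that centralized SAM can have nonvanishing population risk on smooth convex losses, without strong convexity. Si and Yun (2023) prove optimization error floors for stochastic SAM. We obtain a generalization gap when every sample loss is strongly convex, and we identify the condition numbers that permit it.
- **Borrowed techniques.** Assigning coordinates to possible datasets follows Shalev-Shwartz et al. (2009) and Feldman (2016). Writing the sample into the iterate and then decoding it follows Schliserman, Sherman and Koren (2025) and Livni (2024). Attia and Koren (2021) amplify perturbations by varying the Hessian along a trajectory. The constant $3+2\sqrt2$ is classical for positivity of symmetrized matrix products (Strang, 1962). Our upper bound combines sample compression (Littlestone and Warmuth, 1986), perceptron-style counting and Maurey's sampling argument.

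## 3. Algorithms and Proposed Construction

### 3.1 Problem Setup

Client $i\in[m]$ holds $n$ independent samples $S_i$ from a fixed distribution $\mathcal D_i$. Different clients' samples are independent. Write $N=mn$ and

$$F_i(\theta)=\mathbb E_{z\sim\mathcal D_i}\ell(\theta;z),\qquad F_{S_i}(\theta)=\frac1n\sum_{z\in S_i}\ell(\theta;z).$$

Let $F$ and $F_S$ be their averages over clients, and put $\Delta=F-F_S$. The generalization error after $T$ rounds is $\varepsilon_{\rm gen}=\mathbb E\,\Delta(\theta_T)$. Subtracting $\ell(0;z)$ from each loss does not change it, so we take $\ell(0;z)=0$.

### 3.2 FedSAM and FedSWA

**Algorithm 1 (FedSAM).** Start at $\theta_0=0$. In round $t$:

1. Every client sets $\theta^t_{i,0}=\theta_t$.
2. For $k=0,\dots,K-1$, it takes the mean loss $f$ of a minibatch and computes
$$g=\nabla f(\theta^t_{i,k}),\qquad s=\rho/\|g\|,\qquad \theta^t_{i,k+1}=\theta^t_{i,k}-\eta\nabla f(\theta^t_{i,k}+sg).$$
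If $g=0$, it uses $s=0$.
3. The server sets $\theta_{t+1}=\frac1m\sum_i\theta^t_{i,K}$.

Minibatch indices are chosen independently of the data. Setting $\rho=0$ gives FedAvg. If the learning rate also decays within each round, we obtain FedSWA with server step one, which is the case treated in the stability proofs of Liu et al.

### 3.3 Our Construction

The idea is as follows; Appendix B contains the proof. For small $\nu>0$, let

$$A=\begin{pmatrix}1/2&b\\ b&3/2\end{pmatrix},\qquad A'=\begin{pmatrix}1/2&-b\\ -b&3/2\end{pmatrix},\qquad b=\sqrt{1/4+\nu}. \tag{1}$$

Both matrices have eigenvalues $1\pm\sqrt{1/2+\nu}$, whose ratio tends to $\kappa_\star$ as $\nu\to0$. For the first basis vector $e$, however, $\langle e,A'Ae\rangle=-\nu$.

Give a client Hessian $A$ near the origin and $A'$ at distance about $\rho$. Its update is $y\mapsto y-\eta A'(I+sA)y$. For large $s$, this moves a point on the $e$-axis sideways and slightly outward. Different clients move sideways in different directions, so the server average keeps only the outward motion. We provide one such axis for each possible training set.

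**Compared with FedSWA.** Without the ascent step, every local update is a contraction, and so is the average.

**Compared with centralized SAM.** A single client keeps its sideways motion, which lowers its loss. The failure arises when the server cancels that motion.

## 4. FL Generalization via sample compression

Normalizing the gradient makes the SAM update discontinuous, so the usual stability recursion does not apply. We instead approximate the output by a point that can be rebuilt from a few samples. For convex $\beta$-smooth losses,

$$|\Delta(\theta)-\Delta(y)-\langle\nabla\Delta(y),\theta-y\rangle|\le\tfrac\beta2\|\theta-y\|^2. \tag{2}$$

**Lemma 4.1 (Compression and generalization error).** Let the losses be convex and $1$-smooth, with $\|\nabla\ell(0;z)\|\le1$. Let $\mathcal Y$ be a finite family of maps from datasets to the ball of radius $12$. Suppose each map reads a fixed set of at most $k$ sample positions. If $\delta\le1$ and $\theta_T$ is always within $2\delta$ of $y(S)$ for some $y\in\mathcal Y$, then, for an absolute constant $C$,

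$$|\varepsilon_{\rm gen}|\le C\Big(\delta^2+\sqrt{(k+\log(2|\mathcal Y|))/N}\Big).$$

*Proof.* Fix a map and condition on the samples it reads. Those samples contribute $O(\min\{k,N\}/N)$ to $\Delta(y)$ and $\nabla\Delta(y)$. The other summands are independent, centered and bounded. Hoeffding's inequality, its Hilbert-space version (Pinelis, 1994) and a union bound give

$$\mathbb E\max_{y\in\mathcal Y}\big(|\Delta(y)|+\|\nabla\Delta(y)\|\big)\le C\sqrt{(k+\log(2|\mathcal Y|))/N}.$$

Now apply (2). ∎

## 5. Theoretical Analysis

### 5.1 Generalization Lower Bound

**Assumption 1.** Each $\ell(\cdot;z)$ is $\mu$-strongly convex and $\beta$-smooth. Write $\kappa=\beta/\mu$.

**Assumption 2.** For all $z$, $\|\nabla\ell(0;z)\|\le L$, where $L\ge\beta\rho$.

**Assumption 3 (noise and heterogeneity).** For all $i$ and $\theta$,
$$\mathbb E_{z\sim\mathcal D_i}\|\nabla\ell(\theta;z)-\nabla F_i(\theta)\|^2\le\sigma^2,\qquad \|\nabla F_i(\theta)-\nabla F(\theta)\|\le\sigma_g.$$

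Assumption 2 replaces global Lipschitz continuity, which is incompatible with strong convexity.

**Theorem 5.1 (Overfitting).** Let $\kappa>\kappa_\star$. There are $c,C>0$, depending only on $\kappa$, with the following property. Let $m\ge2$, $n,K\ge1$, $\rho>0$ and $0<\eta K\le c/\beta$, and let $B$ divide $n$. Suppose each client's first $n/B$ minibatches have size $B$ and partition its data. Later minibatches are arbitrary.

Then there is a finite-dimensional instance satisfying Assumptions 1–3, with $L=\beta\rho$ and $\sigma=\sigma_g=C\eta K\beta^2\rho$, on which FedSAM has

$$\varepsilon_{\rm gen}\ge c\beta\rho^2\qquad\text{and}\qquad\mathbb EF(\theta_T)-\min F\ge c\beta\rho^2$$

for every

$$T\ge\max\Big\{\frac1{\beta\eta K},\ C\Big(\frac n{BK}+\log(mnK)\Big)\Big\}.$$

To compare with Liu et al., fix $K$ and take $B=n$, $\eta=1/(\beta KT)$ and $T$ a large multiple of $\log(mnK)$. The instance can be made globally $O(\beta\rho)$-Lipschitz while remaining convex and smooth (Remark B.4). It then satisfies the assumptions of their Table 1, whose FedSAM entry would give $O(\beta\rho^2/(mn))$. That entry is therefore false for the algorithm with its normalized ascent step.

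### 5.2 Generalization Upper Bounds

**Theorem 5.2 (Well-conditioned losses).** Under Assumptions 1–2, let $\kappa\le\kappa_\star$ and $\eta\le1/\beta$. For every $T$, every dimension and every minibatch sequence, FedSAM satisfies

$$|\varepsilon_{\rm gen}|\le C\frac{L^2}{\beta}\Big((mn)^{-1/6}+\beta\eta K\Big),$$

where $C$ is an absolute constant.

**Theorem 5.3 (All condition numbers).** Under Assumptions 1–2, with any prescribed, possibly varying, learning rates at most $1/\beta$,

$$|\varepsilon_{\rm gen}|\le\frac{48\kappa^2L^2}{\mu mn}+\kappa^2\beta\rho^2.$$

With radius zero, Theorem 5.3 covers FedSWA with server step one. On the instance of Theorem 5.1, its error is smaller than FedSAM's by a factor $\Omega(mn)$.

These three theorems give the dichotomy in the title. Fix $\mu,\beta,L,K$, $\rho>0$ and $m\ge2$, and set

$$\mathcal G=\limsup_{\eta\to0}\ \limsup_{n\to\infty}\ \sup|\varepsilon_{\rm gen}|.$$

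The supremum is over $T$, minibatch sequences, and instances of any dimension satisfying Assumptions 1–2. Then

$$\mathcal G=0\quad\text{if }\kappa\le\kappa_\star,\qquad c(\kappa)\beta\rho^2\le\mathcal G\le\kappa^2\beta\rho^2\quad\text{if }\kappa>\kappa_\star.$$

**Theorem 5.4 (Low heterogeneity).** For every $\kappa$ there is $c'>0$ with the following property. Under Assumptions 1–3, use full local batches with $\rho>0$, $K\ge56\kappa^4$ and $0<\eta K\le1/\beta$. If $\sigma_g\le c'\eta K\beta^2\rho$, then

$$|\varepsilon_{\rm gen}|\le(\beta\eta K)^2\beta\rho^2+o(1)\qquad(n\to\infty).$$

For fixed $m,K,\eta,\rho,\mu,\beta,L$, the $o(1)$ term is uniform over $T$, the dimension and the instance.

For $\kappa>\kappa_\star$ and small $\eta K$, a constant-factor increase in heterogeneity therefore raises the worst-case error in this regime from at most $(\beta\eta K)^2\beta\rho^2$ to $\Omega(\beta\rho^2)$.

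## 6. Conclusion

Heterogeneity can separate FedSAM from FedSWA by a factor of order $mn$, even for strongly convex losses. At small learning rates, a nonvanishing generalization error is possible exactly above condition number $3+2\sqrt2$.

These are worst-case results, and they do not identify the cause of any particular experimental failure. Our instance has dimension at least exponential in $mn$. We do not claim that the exponent $1/6$ or the dependence on $\kappa$ is optimal, and we do not treat momentum variants of FedSAM.

## Appendix A. Main Lemmas

Let $f$ be $\mu$-strongly convex and $\beta$-smooth. For any $\theta,y$, there is a symmetric matrix $H$ with

$$\nabla f(\theta)-\nabla f(y)=H(\theta-y),\qquad\mu I\preceq H\preceq\beta I. \tag{3}$$

To see this, average the Hessian of a mollification along the segment and pass to a subsequential limit. In particular, a gradient step with $\eta\le1/\beta$ is $(1-\eta\mu)$-Lipschitz.

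**Lemma A.1.** Under Assumptions 1–2 and learning rates at most $1/\beta$, all local and server iterates have norm at most $(L+\beta\rho)/\mu$.

*Proof.* A SAM step differs from a gradient step by at most $\eta\beta\rho$. Hence $\|\theta^+\|\le(1-\eta\mu)\|\theta\|+\eta(L+\beta\rho)$. Averaging preserves the bound. ∎

**Lemma A.2.** Let $\kappa\le\kappa_\star$ and fix $s\ge0$. The map $G_s(\theta)=\nabla f(\theta+s\nabla f(\theta))$ satisfies

$$\langle G_s(\theta)-G_s(y),\theta-y\rangle\ge\mu\|\theta-y\|^2.$$

*Proof.* Put $x=\theta-y$. Applying (3) twice, the left side equals $\langle H'x,x\rangle+s\langle H'x,Hx\rangle$. Both $Hx$ and $H'x$ lie within $\frac{\beta-\mu}2\|x\|$ of $\frac{\beta+\mu}2x$. Each therefore makes an angle at most $\arcsin\frac{\kappa-1}{\kappa+1}\le\pi/4$ with $x$. So their inner product is nonnegative. ∎

## Appendix B. Proof of Theorem 5.1

### B.1 The instance

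Rescale the parameter and the loss so that $\rho=1$ and $(\beta+\mu)/2=1$. Then

$$\beta-1=1-\mu=1/\sqrt2+3\varsigma$$

for some $\varsigma\in(0,1/10)$. Put $h=\eta K$. The hypothesis on $T$ gives $hT\ge1/2$. Constants in this appendix depend only on $\kappa$.

Choose smooth nonnegative cutoffs $\chi_{\rm in},\chi_{\rm out}$ on $[0,\infty)$, with sum at most one, such that:

- $\chi_{\rm in}=1$ on $[0,r_0]$ and $\chi_{\rm out}=1$ on $[1/2,2]$;
- both vanish on $[R_0,\infty)$;
- both satisfy $|r\chi'(r)|\le\varsigma/5$ and $|r^2\chi''(r)|\le\varsigma/5$.

Making the transitions slow in $\log r$ achieves this for some constants $r_0\le1/4$ and $R_0>2$. Set

$$\nu=\min\{\varsigma,r_0/50\},\qquad M=144/\nu,\qquad a=Mh.$$

Take $c$ in the theorem small enough that $a\le\mu\nu/400$.

Fix a unit vector $e\in\mathbb R^3$. Choose unit vectors $\xi_1,\dots,\xi_m\perp e$ equally spaced on a circle, so that $\sum_i\xi_i=0$. Let $A_i,A_i'$ act as (1) in the basis $(e,\xi_i)$, and as the identity on its orthogonal complement. Their eigenvalues lie in $[1/4,2]$.

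Let $\mathcal D_i$ be uniform on a set $\mathcal Z_i$ of size $Q$, where the sets are disjoint and $Q$ is large. Let $\mathcal U$ consist of the sets containing exactly $n$ elements of each $\mathcal Z_i$. The parameter $\theta=(x,u,v,(y_U)_{U\in\mathcal U})$ has four parts:

- a clock $x\in\mathbb R$;
- a block $u\in\mathbb R^3$ that keeps client gradients away from zero;
- a memory $v$, with one basis vector $\mathbf 1_z$ for each possible sample;
- a block $y_U\in\mathbb R^3$ for each $U\in\mathcal U$.

For $z\in\mathcal Z_i$, define

$$\ell(\theta;z)=\tfrac12\|\theta\|^2-ax-a\langle\xi_i,u\rangle+q_z(\theta)+\psi_z(\theta),$$

$$q_z(\theta)=\tfrac12\sum_{U\ni z}\Big\langle y_U,\big[\chi_{\rm in}(\|\theta\|)(A_i-I)+\chi_{\rm out}(\|\theta\|)(A_i'-I)\big]y_U\Big\rangle.$$

The function $\psi_z$ is constructed in B.3. It vanishes outside the ball of radius $4a$ and has a $\varsigma$-Lipschitz gradient.

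**Lemma B.1.** For large $Q$, Assumptions 1–3 hold, with $\|\nabla\ell(0;z)\|\le2a$, $\sigma=4a$ and $\sigma_g=8a$.

*Proof.* The bracket in $q_z$ has norm at most $\sqrt{1/2+\nu}\le1/\sqrt2+\varsigma$. By the product rule, the derivatives of each cutoff add at most $(2+\frac12)\varsigma/5$ to the Hessian norm. Thus $\nabla(q_z+\psi_z)$ is $(1/\sqrt2+3\varsigma)$-Lipschitz, which gives Assumption 1.

Next, $\|\nabla\psi_z\|\le4a\varsigma\le a/2$, so $\|\nabla\ell(0;z)\|\le2a$. Also $\|\nabla q_z\|^2\le4\sum_{U\ni z}\|y_U\|^2$, and $\nabla q_z$ vanishes outside radius $R_0$. Each $U$ contains a fresh sample with probability $n/Q$, so

$$\mathbb E_z\|\nabla q_z\|^2\le4R_0^2n/Q\le a^2$$

for large $Q$. The root mean square of $\nabla\ell(\theta;z)-\theta$ is therefore at most $4a$, for every client and every $\theta$. Assumption 3 follows. ∎

### B.2 The ideal run

Let $\mathcal E$ be the event that all training samples are distinct. On $\mathcal E$, regard $S$ as an element of $\mathcal U$ and write $y=y_S$. Number the steps by $p=Kt+k$, and put

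$$P=n/B,\qquad t_0=\lceil P/K\rceil,\qquad p_0=Kt_0.$$

Fix $0<\epsilon_1,\epsilon_2\le a/10$. The *ideal run* is Algorithm 1 with the following prescribed gradients. At iterates use $\chi_{\rm in}=1$, and at perturbed points use $\chi_{\rm out}=1$. Replace $\nabla\psi_z$ by zero, with two exceptions at iterates:

- at steps $p<P$, use $-\epsilon_1\mathbf 1_z$;
- at step $p_0$, use $-\epsilon_2(A_i')^{-1}e$ in the block $y_S$.

All blocks $y_U$ with $U\ne S$ stay zero. Let $\mathcal B$ be the minibatch, $s=1/\|g\|$ and $\lambda=1-\eta(1+s)$. Client $i$ updates

$$\begin{aligned}
x-a&\leftarrow\lambda(x-a),\\
u-a\xi_i&\leftarrow\lambda(u-a\xi_i),\\
v&\leftarrow\lambda v+[p<P]\,\frac{\eta s\epsilon_1}{B}\sum_{z\in\mathcal B}\mathbf 1_z,\\
y&\leftarrow\big(I-\eta A_i'(I+sA_i)\big)y+[p=p_0]\,\eta s\epsilon_2e.
\end{aligned} \tag{4}$$

By induction, the clients' states differ only by exchanging the vectors $\xi_i$ and permuting memory coordinates. Indeed, a server memory entry depends only on the step at which its sample was first used. Hence $s$ and the clock value $x_p$ are common to all clients. They do not depend on $Q$, on the dataset in $\mathcal E$, or on the minibatches. Since $\sum_i\xi_i=0$, every server iterate has $u=0$ and $y=r_te$ for a scalar $r_t$.

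**Lemma B.2.** Throughout the ideal run, $s\le2/a$, $0\le x\le a$, $\|u\|\le a$, $\|v\|\le\epsilon_1$ and $\|g\|\le3a+2\|y\|$. The clock increases strictly. Put

$$\delta_1=\frac{2^{-t_0}a}{3MK},\qquad\delta_2=\frac{2^{-t_0}\epsilon_1}{3MKBm}\le\delta_1.$$

Then $x_{p+1}-x_p\ge\delta_1$ for $p\le p_0$. At step $p_0$, we have $v_z\ge\delta_2$ for $z\in S$, and $v_z=0$ otherwise.

*Proof.* Each round starts with $\|u-a\xi_i\|=a$. While this norm is at least $a/2$, we have $s\le2/a$ and $1-3/(MK)\le\lambda<1$. A product of at most $K$ such factors is at least $1-3/M\ge1/2$. Thus these bounds persist through the round.

The bounds on $x,u,v$ follow from (4), using $\lambda+\eta s\le1$. They give

$$\|g\|\le2a+2\epsilon_1+4\epsilon_2+2\|y\|\le3a+2\|y\|.$$

For $p\le p_0$ we have $y=0$, so $\eta s\ge1/(3MK)$. Also $a-x_p\ge2^{-t_0}a$. This gives the clock gaps.

Each training sample's memory entry is written once, with value at least $\epsilon_1/(3MKB)$. Averaging divides it by $m$ once. The factors $\lambda$ before step $p_0$ have product at least $2^{-t_0}$. ∎

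**Lemma B.3.** All iterates of the ideal run have norm at most $r_0$. If $hT\ge1/2$ and $T\ge C(t_0+\log(Ka/\epsilon_2))$, then $r_T\ge\nu/96$.

*Proof.* Within a round, put $W_k=A_i'(I+s_kA_i)$ and $\Sigma=\eta\sum_ks_k\le2/M$. Then

$$\eta\sum_k\|W_k\|\le2h+4\Sigma\le10/M.$$

Every partial product of the matrices $I-\eta W_k$ is therefore within $1/2$ of $I$. Applied to round $t_0$, this gives

$$\epsilon_2/(6MK)\le r_{t_0+1}\le\epsilon_2,$$

and $\|y\|\le\epsilon_2$ throughout that round.

Consider a later round starting at $r=r_t\in(0,31\nu]$. Its local iterates satisfy $r/2\le\|y\|\le3r/2$. Hence

$$\frac{a+r}{10}\le\max\Big\{\frac a2,\frac r8\Big\}\le\|g\|\le3(a+r)\le1.$$

In particular $h\le\Sigma$, so $\eta\sum_k\|W_k\|\le6\Sigma\le1$. By (1), $\langle e,W_ke\rangle=\frac12-\nu s_k$. Expanding the matrix product gives

$$\Big|\frac{r_{t+1}}r-\Big(1-\frac h2+\nu\Sigma\Big)\Big|\le\exp(6\Sigma)-1-6\Sigma\le36\Sigma^2\le\frac{\nu\Sigma}2.$$

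The bounds on $\|g\|$ now yield

$$1-\frac h2+\frac{\nu h}{6(a+r)}\le\frac{r_{t+1}}r\le1-\frac h2+\frac{15\nu h}{a+r}. \tag{5}$$

By the upper bound, $r_t$ cannot increase when $r_t\ge30\nu$, and it never increases by more than $15\nu h\le\nu$. Thus $r_t\le31\nu$ always. Every iterate has norm at most $3a+\frac32\cdot31\nu\le r_0$.

The lower bound in (5) gives three cases:

- If $r\le a$, then $r_{t+1}\ge(1+\nu/(24M))r$.
- If $a\le r\le\nu/12$, then $r_{t+1}\ge r+\nu h/24$.
- If $r\ge\nu/12$, then $r_{t+1}\ge\nu/24$.

For large $C$, the first case ends by round $\lfloor T/2\rfloor$. After $j$ further rounds, the other two cases give $r\ge\frac\nu{24}\min\{1,jh\}$. At round $T$ we have $jh\ge1/4$. ∎

### B.3 Realizing the ideal run

Fix a smooth $\phi$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. Let $\mathcal C$ be a nonempty closed convex subset of the ball of radius $3a$. For $0<\delta\le a$ and a vector $d$, define

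$$\Psi[\mathcal C,\delta,d](\theta)=\langle d,\theta\rangle\,\phi\big(\operatorname{dist}(\theta,\mathcal C)^2/\delta^2\big).$$

Its gradient equals $d$ on $\mathcal C$. The function and its gradient vanish at distance at least $\delta$ from $\mathcal C$. Squared distance to a convex set has a $2$-Lipschitz gradient, so $\nabla\Psi$ is $O(\|d\|a/\delta^2)$-Lipschitz.

For a small constant $c_1$, set $\epsilon_1=c_1\delta_1^2/a$ and then $\epsilon_2=c_1\delta_2^2/a$. These choices determine the clock values. Let

$$\mathcal C_0=\{\|\theta\|\le3a,\ x\le x_{P-1}\},$$

$$\mathcal C_U=\{\|\theta\|\le3a,\ x=x_{p_0},\ v_z\ge\delta_2\text{ for }z\in U,\ v_z=0\text{ for }z\notin U\}.$$

Let $d_{i,U}$ equal $(A_i')^{-1}e$ in block $U$ and zero elsewhere. For $z\in\mathcal Z_i$, define

$$\psi_z=\Psi[\mathcal C_0,\delta_1,-\epsilon_1\mathbf 1_z]+\sum_{U\in\mathcal U}\Psi[\mathcal C_U,\delta_2/3,-\epsilon_2d_{i,U}].$$

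Distinct sets $\mathcal C_U$ are at least $\delta_2$ apart, so the terms of the sum have disjoint supports. For small $c_1$, the function $\psi_z$ has the properties required in B.1.

By Lemma B.2, the first term has the prescribed gradient at steps $p<P$ and vanishes at later iterates. The sum has the prescribed gradient at step $p_0$ and vanishes at all other iterates. By Lemma B.3, all iterates lie where $\chi_{\rm in}=1$. All perturbed points have norm in $[3/4,5/4]$, where $\chi_{\rm out}=1$ and $\psi_z=0$. By induction, FedSAM equals the ideal run on $\mathcal E$.

### B.4 The generalization error

Our choices give $\log(Ka/\epsilon_2)=O(t_0+\log(mnK))$, so Lemma B.3 applies to every $T$ in the theorem. On $\mathcal E$,

$$\psi_z(\theta_T)=0,\qquad q_z(\theta_T)=-\frac{r_T^2}4\,[z\in S].$$

The remaining terms of the loss depend on $z$ only through its client. Therefore

$$\Delta(\theta_T)=\Big(1-\frac nQ\Big)\frac{r_T^2}4\ge\Big(1-\frac nQ\Big)\frac{\nu^2}{4\cdot96^2}.$$

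The functions $q_z$ and $\psi_z$ are bounded independently of $Q$, so $\Delta$ is too. Since $\Pr(\mathcal E^c)\le mn^2/Q$, a large $Q$ proves the first claim.

The population minimizer $\theta^\star$ has norm at most $2a/\mu\le\nu/200$. On $\mathcal E$, it follows that $\|\theta_T-\theta^\star\|\ge\nu/200$. Strong convexity proves the second claim. Undoing the rescaling multiplies losses by $(\beta+\mu)\rho^2/2$ and gradients by $(\beta+\mu)\rho/2$. ∎

**Remark B.4.** Replace $\frac12\|\theta\|^2$ by $R_0\|\theta\|-\frac12R_0^2$ outside radius $R_0$. The losses become globally Lipschitz and remain convex and smooth. The run on $\mathcal E$, the function $\Delta$ and the bounds on $\sigma,\sigma_g$ are unchanged. Hence the generalization lower bound still holds.

## Appendix C. Proof of Theorem 5.2

Rescale so that $\beta=L=1$. Then $\mu\ge1/6$ and $\rho\le1$. By Lemma A.1, all iterates lie in the ball $\mathbb B$ of radius $12$. Sample gradients have norm at most $13$ on $\mathbb B$, and at most $\Lambda=27$ on the ball of radius $26$.

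Put $h=\eta K$ and $\delta^2=\max\{N^{-1/6},10^5h\}$. If $\delta>1$, boundedness proves the theorem. Assume $\delta\le1$, and note that

$$h\Lambda^2\le\mu\delta^2/16. \tag{6}$$

We track the server with a point $y\in\mathbb B$ that changes only rarely. Let $q=\lceil10^8\delta^{-4}\rceil$ and $\lambda=\mu\delta^2/(3\Lambda^2)$. A *move* is specified by the positions of $q+1$ training samples $z_1,\dots,z_q,z$ and a multiple $\tilde s$ of $\delta/650$ in $[0,13/\delta]$. It sets

$$w=y+\frac{\tilde s}q\sum_{j=1}^q\nabla\ell(y;z_j),\qquad y^+=\Pi_{\mathbb B}\big(y-\lambda\nabla\ell(w;z)\big). \tag{7}$$

**Lemma C.1.** Let $y\in\mathbb B$ and $X=\|\theta_t-y\|\ge\delta$. At least one of the following holds, with an absolute constant $c>0$:

1. $\|\theta_{t+1}-y\|\le(1-\mu h/16)X$.
2. Some move gives $\|\theta_t-y^+\|\le X-c\delta^3$.

*Proof.* Suppose every perturbed gradient $G$ used in round $t$ satisfies $\langle G,\theta_t-y\rangle\ge\mu X^2/8$. Then (6) gives

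$$\|\theta_{t+1}-y\|^2\le X^2-\mu hX^2/4+h^2\Lambda^2\le(1-\mu h/8)X^2,$$

which implies the first alternative.

Otherwise, choose a local step that violates this condition. Let $\theta$ be its iterate, $f$ its minibatch loss, $g=\nabla f(\theta)$ and $x=\theta-y$. Since $\|\theta-\theta_t\|\le h\Lambda$, (6) gives $\|x\|\ge0.997X$. It also gives

$$|\langle d,x\rangle-\langle d,\theta_t-y\rangle|\le\mu X^2/16\qquad\text{whenever }\|d\|\le\Lambda. \tag{8}$$

In particular, $\langle G,x\rangle\le\mu\|x\|^2/4$. We now find $w$ of the form (7) with

$$\|w\|\le26,\qquad\langle\nabla f(w),x\rangle\le-\mu\|x\|^2/2. \tag{9}$$

If $\|g\|\le\mu\|x\|/2$, take $\tilde s=0$. Then $w=y$, and strong convexity gives (9).

Otherwise, $s=\rho/\|g\|\le2/(\mu\|x\|)\le13/\delta$. The point $w^\star=y+s\nabla f(y)$ has norm at most $12+s(\|g\|+\|x\|)\le25$. Apply Lemma A.2 with this same $s$ at both $\theta$ and $y$:

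$$\langle\nabla f(w^\star),x\rangle\le\langle G,x\rangle-\mu\|x\|^2\le-\tfrac34\mu\|x\|^2.$$

Draw $q$ samples uniformly from the minibatch. Their mean gradient at $y$ has mean squared distance at most $169/q$ from $\nabla f(y)$. Some choice therefore has distance at most $13/\sqrt q$. Rounding $s$ down to the grid gives

$$\|w-w^\star\|\le\frac{169}{\delta\sqrt q}+\frac\delta{50}\le\frac\delta{25}\le\frac{\mu\|x\|}4.$$

Smoothness now proves (9).

By (9), some sample in the minibatch has a gradient $d=\nabla\ell(w;z)$ with $\langle d,x\rangle\le-\mu\|x\|^2/2$. By (8), $\langle d,\theta_t-y\rangle\le-\mu X^2/3$. The corresponding move gives

$$\|\theta_t-y^+\|^2\le X^2-\tfrac23\lambda\mu X^2+\lambda^2\Lambda^2\le(1-\lambda\mu/3)X^2.$$

This implies the second alternative. ∎

*Proof of the theorem.* Start with $y=0$ at round

$$t_1=\max\{0,\ T-\lceil C\log(2/\delta)/h\rceil\}.$$

In each round from then on, make moves until either $X<\delta$ or the first alternative holds. Then advance the server. The distances at the starts of consecutive rounds satisfy

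$$X_{t+1}\le\max\{2\delta,(1-\mu h/16)X_t\}.$$

Initially $X\le12$, and $X=0$ if $t_1=0$. Thus $\|\theta_T-y\|\le2\delta$ for a large absolute $C$.

The server travels at most $(T-t_1)h\Lambda=O(\log(2/\delta))$ in these rounds. Each move reduces the distance by $c\delta^3$. So the number of moves is at most $J=O(\delta^{-3}\log(2/\delta))$.

Let $\mathcal Y$ contain the maps defined by all sequences of at most $J$ moves from zero. Each reads at most $k=J(q+1)$ positions. Since $\delta\ge N^{-1/12}$,

$$k+\log(2|\mathcal Y|)=O(\delta^{-7}\log^2(2N))=O(N^{7/12}\log^2(2N)).$$

Lemma 4.1 gives $|\varepsilon_{\rm gen}|=O(\delta^2+N^{-5/24}\log(2N))=O(N^{-1/6}+h)$. ∎

## Appendix D. Proof of Theorem 5.3

Condition on the minibatch indices. Let $\bar\theta$ be the output of the same run with radius zero. Distances between corresponding iterates obey $D^+\le(1-\eta\mu)D+\eta\beta\rho$, so $\|\theta_T-\bar\theta\|\le\kappa\rho$.

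Runs with radius zero stay in the ball of radius $L/\mu$, where gradients have norm at most $\Lambda=2\kappa L$. Replace sample $j$ by an independent copy, and call the resulting output $\bar\theta^{(j)}$. Let $\pi_{j,p}$ be the weight of that sample in its client's minibatch at step $p$. Contraction, averaged over clients, gives

$$\|\bar\theta-\bar\theta^{(j)}\|\le\delta_j:=\frac{2\Lambda}m\sum_p\eta_p\pi_{j,p}\prod_{p'>p}(1-\eta_{p'}\mu).$$

Since $\sum_j\pi_{j,p}=m$, we have $\sum_j\delta_j\le2\Lambda/\mu$. If sample $j$ belongs to client $i$, then $\mathbb EF_i(\bar\theta)=\mathbb E\ell(\bar\theta^{(j)};z_j)$. Hence $|\mathbb E\Delta(\bar\theta)|\le2\Lambda^2/(\mu N)$.

Put $\zeta_j=\nabla F_i-\nabla\ell(\cdot;z_j)$. For $j\ne l$, the product $\langle\zeta_j,\zeta_l\rangle$ has mean zero at $\bar\theta^{(j)}$, as one sees by integrating over $z_j$ first. Moving to $\bar\theta$ changes the product by at most $8\Lambda\beta\delta_j$. Therefore

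$$\mathbb E\|\nabla\Delta(\bar\theta)\|^2\le\frac{4\Lambda^2+16\kappa\Lambda^2}{N}\le\frac{20\kappa\Lambda^2}N.$$

By (2) and Young's inequality,

$$|\varepsilon_{\rm gen}|\le|\mathbb E\Delta(\bar\theta)|+\frac{\mathbb E\|\nabla\Delta(\bar\theta)\|^2}{2\beta}+\beta\kappa^2\rho^2\le\frac{12\Lambda^2}{\mu N}+\beta\kappa^2\rho^2.\qquad∎$$

## Appendix E. Proof of Theorem 5.4

Rescale so that $\beta=1$, and let $\theta^\star$ minimize $F$. Put

$$h=\eta K,\qquad\omega=\mu^{3/2}h\rho/2,\qquad b=\sqrt\mu\,\omega/7,\qquad\Gamma=\exp(29\kappa^3).$$

Choose $c'$ so that $\sigma_g\le\mu b/(4\Gamma)$. Each $F_i$ then has its minimizer within $b/4$ of $\theta^\star$.

**Local progress.** For a loss $f$ with minimizer $\theta_f$, let $V=\sqrt{2(f-\min f)}$. This function is $1$-Lipschitz and satisfies

$$\sqrt\mu\|\theta-\theta_f\|\le V\le\|\theta-\theta_f\|,\qquad\|\nabla f\|\ge\sqrt\mu\,V.$$

By (3), the perturbed gradient $G$ satisfies $\langle G,g\rangle\ge\|g\|^2+\mu\rho\|g\|$ and $\|G\|^2\le2\|g\|^2+2\rho^2$. Smoothness gives

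$$(V^+)^2\le V^2-2\eta\rho\mu^{3/2}V+2\eta^2\rho^2.$$

If $V\ge2\eta\rho\mu^{-3/2}$, then $V^+\le V-\omega/K$. Otherwise $V^+\le4\eta\rho\mu^{-3/2}\le\sqrt\mu\,b$, because $K\ge56\kappa^4$. Thus

$$V^+\le\max\{\sqrt\mu\,b,\ V-\omega/K\}. \tag{10}$$

**A trapping region.** Suppose every $F_{S_i}$ has its minimizer within $b$ of $\theta^\star$. Suppose also that, at some time, all clients are within $3b$ of $\theta^\star$. By (10), each has $V\le4b$ for the rest of the round. The next server iterate is then within $5b/\sqrt\mu$ of $\theta^\star$.

From any such server iterate, each client starts with $V\le6b/\sqrt\mu\le\omega$. By (10), it finishes within $2b$ of $\theta^\star$. All later server iterates therefore stay within $5b/\sqrt\mu\le h\rho$ of $\theta^\star$.

**Comparing two steps.** Consider a reference SAM step whose gradient at the iterate has norm at least $\mu b$. Compare it with a step taken at distance $D$ on another loss. Suppose the two losses' gradients differ by at most $\gamma$ at the reference iterate and at its perturbed point. The two ascent directions differ by at most $2(D+\gamma)/(\mu b)$. Consequently,

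$$D^++\gamma\le(D+\gamma)\Big(1+\eta+\frac{2\eta\rho}{\mu b}\Big)\le(D+\gamma)\Big(1+\frac{29\kappa^3}K\Big). \tag{11}$$

**The population run.** Run FedSAM on $F_1,\dots,F_m$. Order the times $(t,k)$, $0\le k\le K$, lexicographically. Let $p$ be the first time at which client 1 is within $2b$ of $\theta^\star$.

Apply (11) within each round, with client 1 as the reference and $\gamma=2\sigma_g$. Up to time $p$, all clients stay within $2\Gamma\sigma_g\le b/2$ of client 1. Hence all their gradients have norm at least $\mu b$ before $p$. At time $p$, all clients are within $5b/2$ of $\theta^\star$.

In each round completed before $p$, (10) lowers client 1's value of $V$ by at least $\omega$. Averaging raises it by at most $b/2\le\omega/2$. Initially $V\le L/\mu$, so $p$ occurs within $2L/(\mu\omega)+1$ rounds.

**The empirical run.** Consider the population iterates and perturbed points up to time $p$, together with the minimizers of the $F_i$. These points are deterministic. Their number and norms are bounded independently of $n$, $T$ and the dimension. Let $\gamma_n$ be the largest value of $\|\nabla F_{S_i}-\nabla F_i\|$ over clients and these points. Summing variances gives $\mathbb E\gamma_n^2=O(1/n)$.

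Apply (11) to each client's empirical and population steps. Averaging does not increase the largest distance, so the runs stay within $O(\gamma_n)$ of each other up to time $p$. With probability $1-o(1)$, the hypotheses of the trapping argument then hold at time $p$.

Let $y$ be the population server iterate at round $T$ if $(T,0)\le p$, and let $y=\theta^\star$ otherwise. This point is deterministic. Using Lemma A.1 on the exceptional event,

$$\mathbb E\|\theta_T-y\|^2\le h^2\rho^2+o(1).$$

Finally, $\mathbb E\Delta(y)=0$ and $\mathbb E\|\nabla\Delta(y)\|^2=O(1/N)$. Inequality (2) completes the proof. ∎
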